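# An Exact Convex Condition for Dissipative Stabilization of Linear Systems with Unknown Time-Varying Distributed Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear systems with square-integrable distributed delays in the states, inputs and outputs, where the delay is an unknown measurable function with values in a given interval. Feng, Nguang and Perruquetti gave a sufficient bilinear matrix inequality for the dissipative stabilization of such systems by a static gain. We give a condition that is convex and both necessary and sufficient. Stabilization with strict dissipativity is possible if and only if one member of an explicit sequence of linear matrix inequalities (LMIs) is feasible. Necessity holds over all causal control laws, including nonlinear laws that measure the delay and the disturbance. The one restriction is that the part of the input fed directly to the output must have a derivative of bounded energy. A feasible LMI yields a finite-dimensional, globally Lipschitz, generally nonlinear controller that measures neither signal. We bound the required order in terms of the dissipation margin. The resulting LMI size is exponential in the order of the controller. A linear version of the condition covers every problem solved by the earlier theorem. Finally, we exhibit a plant that our condition stabilizes and no finite-dimensional linear time-invariant controller does.

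## 1. Introduction

Distributed delays describe transport processes and communication channels, and the length of the memory is often known only through bounds. Feng *et al.* (2019) formulated a very general linear problem of this kind. Their kernels are arbitrary $L^2$ functions acting on states, inputs and outputs, and their delay $r(t)\in[r_1,r_2]$ is merely measurable. Their Theorem 1 gives matrix inequalities under which a gain $u=Kx$ makes the system stable and dissipative. These inequalities are bilinear and only sufficient. The accompanying convexification adds conservatism, and the iterative algorithm is local. A failure of the method therefore says nothing about whether the plant can be controlled.

Later methods for delay systems leave this question open. The Kronecker–Seuret decomposition of Feng *et al.* (2022, 2025) treats many constant delays. Wu (2026) and Talitckii *et al.* (2026) design linear controllers for pointwise time-varying delays, using integral quadratic constraints and partial integral equations, respectively. All these conditions are sufficient. Bajodek *et al.* (2022) proved necessity of an LMI hierarchy for the stability analysis of a system with a constant delay.

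More is known without delays. Chesi (2011) proved that an LMI hierarchy is exact for robust stability under time-varying uncertainty. Alves Lima *et al.* (2025) obtained an exact hierarchy for the stabilization of discrete-time systems with finitely many modes. Nonlinear feedback can outperform linear feedback (Blanchini & Megretski, 1999), and for suitable continuous-time plants gain scheduling does not enlarge the set of stabilizable systems (Blanchini, 2000). Our change of variables comes from the conjugate Lyapunov functions of Goebel *et al.* (2006) and from Legat & Jungers (2021), who made controlled invariance convex by working with support functions.

In this paper we keep the plant and the supply rate of Feng *et al.* (2019) and remove the restriction to static gains. The main step shows that any successful causal control law produces a convex storage functional whose Legendre transform satisfies a finite-dimensional matrix inequality. The contributions are as follows.

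- Theorem 1 characterizes strictly dissipative stabilizability, in the sense of Definition 2, by LMIs. To our knowledge this is the first exact synthesis condition for this class of systems.
- The converse is quantitative. For a prescribed margin, infeasibility of a single LMI rules out every control law with that margin. The optimal $L^2$ gain is a limit of semidefinite programs.
- Theorem 2 gives an LMI for linear dynamic controllers. At large order it is feasible whenever the bilinear condition of Feng *et al.* (2019) is feasible.
- The improvement is strict. The plant in Section 4 satisfies our condition, although no static gain and no finite-dimensional linear time-invariant controller stabilizes it.

Section 2 formulates the problem, Section 3 states the results, and Section 4 presents the example. The main proofs are in the appendices.

**Notation**

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for Hilbert space and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. We use $\mathbf{Sy}(X)=X+X^\top$, the block diagonal sum $\oplus$, the Kronecker product $\otimes$, and $*$ for blocks determined by symmetry. A *form* is a homogeneous polynomial. The unit sphere of $\mathbb R^\mu$ is $\mathcal S$. An *$h$-net* is a finite subset of $\mathcal S$ within geodesic distance $h$ of every point of $\mathcal S$. Matrices may be empty, and differential relations hold almost everywhere.

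## 2. Problem formulation

Let $x\in\mathbb R^n$, $u\in\mathbb R^p$, $w\in\mathbb R^q$, $z\in\mathbb R^m$, with $n\ge1$. Put $y=\mathrm{Col}(x,u)\in\mathbb R^\nu$, where $\nu=n+p$. The plant is

$$
\begin{bmatrix}\dot x(t)\\ z(t)\end{bmatrix}
=\begin{bmatrix}A_1&B_1\\ C_1&B_4\end{bmatrix}y(t)+\int_{-r(t)}^0\Omega(\tau)y(t+\tau)\,d\tau+\begin{bmatrix}D_1\\ D_2\end{bmatrix}w(t),
\qquad
\Omega=\begin{bmatrix}\widetilde A_2&\widetilde B_2\\ \widetilde C_2&\widetilde B_5\end{bmatrix}.
\tag{1}
$$

Here $0\le r_1\le r_2$, $r_2>0$, and $\Omega$ is square integrable on $[-r_2,0]$. The delay $r:[0,\infty)\to[r_1,r_2]$ is measurable and $w\in L^2_{\rm loc}$. The initial data are $x(0)=x_0$ and the history $\phi\in L^2([-r_2,0];\mathbb R^\nu)$ of $y$. The supply rate is

$$
\mathsf s(z,w)=z^\top\widetilde J^\top J_1^{-1}\widetilde Jz+2z^\top J_2w+w^\top J_3w,\qquad J_1\prec0,\quad J_3=J_3^\top. \tag{2}
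$$

It is concave in $z$, and $\mathsf s(z,0)\le0$. Pure stabilization is the case $m=q=0$.

We describe control laws by nonanticipative strategies, as in Elliott & Kalton (1972).

**Definition 1.** A *policy* is a map $(r,w)\mapsto u\in L^2_{\rm loc}$ with two properties.

1. If two pairs $(r,w)$ agree almost everywhere on $[0,t]$, then so do the corresponding inputs.
2. The signal $\omega=B_4u$ is locally absolutely continuous with $\dot\omega\in L^2_{\rm loc}$, and $\omega(0)$ does not depend on $(r,w)$.

**Definition 2.** Let $0<\varepsilon\le1\le c$. The problem (1)–(2) is *solvable with constants $(\varepsilon,c)$* if there is $\varepsilon'>0$ with the following property. For every $(x_0,\phi)$, some policy achieves

$$
\int_0^T\Big[-\mathsf s(z,w)+\varepsilon\big(|y|^2+|w|^2\big)+\varepsilon'|\dot\omega|^2\Big]dt\le c\big(|x_0|^2+\|\phi\|_{L^2}^2\big) \tag{3}
$$

for all $r$, $w$ and $T\ge0$. The problem is *solvable* if this holds for some $(\varepsilon,c)$.

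For $w=0$, inequality (3) bounds the energy of the state and the input. For zero initial data it expresses strict dissipativity. A policy may be nonlinear, discontinuous, time-varying and of infinite memory, and it may use $r$ and $w$ up to the present time.

**Remark 1.** The requirements on $\omega$ are void if $B_4=0$. For general $B_4$, some such requirement is unavoidable. Take $\dot x=-x$ and $z=u+w$. The law $u=-w$ has zero gain, but the state carries no information about $w$, so no state feedback can imitate it.

### 2.1. A finite-dimensional description of the delay terms

Fix any $\beta>0$. Let $\mathcal Y$ be the Hilbert space of functions $\psi:(-\infty,0]\to\mathbb R^\nu$ with
$$\|\psi\|^2=\int_{-\infty}^0e^{\beta\tau}|\psi(\tau)|^2d\tau<\infty .$$
The scaled Laguerre polynomials $\ell_j(\tau)=\sqrt\beta\,L_j(-\beta\tau)$ form an orthonormal basis for this weight. They were used for distributed delays by Liu *et al.* (2019). For $N\ge1$ define

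$$
f(\tau)=e^{\beta\tau}\,\mathrm{Col}_{j=0}^{N-1}\ell_j(\tau)\otimes I_\nu,\qquad
\Pi\psi=\int_{-\infty}^0f(\tau)\psi(\tau)\,d\tau,\qquad
\mathcal L_\varrho\psi=\int_{-\varrho}^0\Omega(\tau)\psi(\tau)\,d\tau .
$$

Then $\Pi\Pi^*=I$. Let $F=-\beta T_N\otimes I_\nu$ and $G=\sqrt\beta\,\mathbf 1_N\otimes I_\nu$. Here $T_N$ has ones on and below the diagonal and zeros elsewhere, and $\mathbf 1_N$ is the column of ones. Finally, put

$$
\varrho_i=r_1+\tfrac iN(r_2-r_1),\qquad H_i=\mathcal L_{\varrho_i}\Pi^*,\qquad
\varpi(\varrho)=\int_{-\varrho}^0e^{-\beta\tau}\|\Omega(\tau)\|_F^2\,d\tau,
$$

$$
\delta_N=\max_{1\le i\le N}\sqrt{\varpi(\varrho_i)-\|H_i\|_F^2}+\max_{1\le i\le N}\sqrt{\varpi(\varrho_i)-\varpi(\varrho_{i-1})}. \tag{4}
$$

These quantities are one-dimensional integrals of the plant data.

**Proposition 1.** *We have $\delta_N\to0$, and $\|\mathcal L_\varrho-H_i\Pi\|\le\delta_N$ for $\varrho\in[\varrho_{i-1},\varrho_i]$. If $y$ is locally square integrable and its histories $y_t=y(t+\cdot)$ lie in $\mathcal Y$, then*

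$$
\tfrac d{dt}\Pi y_t=F\,\Pi y_t+Gy(t),\qquad \tfrac d{dt}\|y_t\|^2=|y(t)|^2-\beta\|y_t\|^2. \tag{5}
$$

*Proof.* The two square roots in (4) bound the Hilbert–Schmidt norms of $\mathcal L_{\varrho_i}(I-\Pi^*\Pi)$ and of $\mathcal L_\varrho-\mathcal L_{\varrho_i}$. This gives the norm estimate.

The Hilbert–Schmidt norm of $\mathcal L_\varrho(I-\Pi^*\Pi)$ is continuous in $\varrho$ and decreases to zero with $N$. By Dini's theorem the convergence is uniform. Since $\varpi$ is uniformly continuous, $\delta_N\to0$.

The identity $L_j'=-\sum_{i<j}L_i$ gives $f'=-Ff$, and $f(0)=G$. Differentiating $\int_{-\infty}^tf(s-t)y(s)\,ds$ and $\int_{-\infty}^te^{\beta(s-t)}|y(s)|^2ds$ now gives (5). ∎

### 2.2. The closed-loop system

We construct controllers of the form

$$
\dot\xi=F\xi+Gy,\qquad u=\kappa(\eta),\qquad \eta=\mathrm{Col}(x,\xi)\in\mathbb R^\mu,\quad \mu=n+N\nu . \tag{6}
$$

They use neither $r$ nor $w$, and they evaluate no distributed delay online. If $\kappa$ is globally Lipschitz, the usual contraction argument gives a unique global closed-loop solution.

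Partition $H_i=\mathrm{Col}(H_i^x,H_i^z)$ according to $(\dot x,z)$, and $G=[G_x\ \ G_u]$ according to $(x,u)$. Define

$$
\mathbf A_i=\begin{bmatrix}A_1&H_i^x\\ G_x&F\end{bmatrix},\quad
\mathbf B=\begin{bmatrix}B_1\\ G_u\end{bmatrix},\quad
\mathbf D=\begin{bmatrix}D_1\\ 0\end{bmatrix},\quad
\mathbf E=\begin{bmatrix}I_n&0\\ 0&0\end{bmatrix}\in\mathbb R^{\mu\times(n+m)},
$$

together with $\mathbf C_i=[C_1\ \ H_i^z]$, $\mathbf E_z=[0\ \ I_m]$ and $S=[I_n\ \ 0]$, so that $S\eta=x$. For any index $i$,

$$
\dot\eta=\mathbf A_i\eta+\mathbf Bu+\mathbf Dw+\mathbf Ee,\qquad
z=\mathbf C_i\eta+B_4u+D_2w+\mathbf E_ze,\qquad e=\mathcal L_{r(t)}y_t-H_i\xi. \tag{7}
$$

The error $e$ will be controlled by the functional

$$
\mathcal E=\int_{-r_2}^0e^{\beta\tau}|y(t+\tau)|^2d\tau+\zeta^\top\Gamma^{-1}\zeta,\qquad
\zeta=\xi-\int_{-r_2}^0f(\tau)y(t+\tau)\,d\tau, \tag{8}
$$

where $\Gamma=\int_{-\infty}^{-r_2}e^{-\beta\tau}f(\tau)f(\tau)^\top d\tau\succ0$.

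## 3. Main results

For $\lambda,\eta\in\mathbb R^\mu$, $u\in\mathbb R^p$ and $\sigma\in\mathbb R$, put $g_i=\mathbf C_i\eta+B_4u$ and

$$
\Theta_i(\lambda,\eta,u,\sigma)=
\begin{bmatrix}
2\lambda^\top(\mathbf A_i\eta+\mathbf Bu)&\big[\lambda^\top\mathbf D-g_i^\top J_2\quad \sigma\delta_N\lambda^\top\mathbf E\quad g_i^\top\widetilde J^\top\quad [\eta^\top S^\top\ \ u^\top]\big]\\
*&\Phi(\sigma)
\end{bmatrix}, \tag{9}
$$

$$
\Phi(\sigma)=\begin{bmatrix}
-J_3-\mathbf{Sy}(D_2^\top J_2)&-\sigma\delta_NJ_2^\top\mathbf E_z&D_2^\top\widetilde J^\top&0\\
*&-\beta\sigma I_{n+m}&\sigma\delta_N\mathbf E_z^\top\widetilde J^\top&0\\
*&*&J_1&0\\
*&*&*&-\sigma I_\nu
\end{bmatrix}.
$$

For fixed $\lambda$, the matrix $\Theta_i$ is affine in $(\eta,u,\sigma)$.

Let $k\ge0$ be an integer. Take a form $P$ of degree $2k+2$ and a column $Q$ of $p$ forms of degree $2k+1$. Set

$$
W(\lambda)=\frac{P(\lambda)}{|\lambda|^{2k}},\qquad U(\lambda)=\frac{Q(\lambda)}{|\lambda|^{2k}},\qquad \Lambda=\tfrac12\nabla W, \tag{10}
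$$

all extended by zero at the origin. Given an $h$-net $\mathcal N$ with $(2k+4)h<1$, the *condition of order $(N,k,h)$* is

$$
\begin{gathered}
\alpha_1I\preceq\nabla^2W(\lambda)\oplus\big[-\Theta_i\big(\lambda,\Lambda(\lambda),U(\lambda),\sigma\big)\big]\preceq\alpha_2I
\qquad(\lambda\in\mathcal N,\ 1\le i\le N),\\
\alpha_1>(2k+4)\,h\,\alpha_2 .
\end{gathered}\tag{11}
$$

This is a finite system of LMIs in $\sigma$, $\alpha_1$, $\alpha_2$ and the coefficients of $P$ and $Q$.

**Theorem 1.** *Consider the plant (1) with the supply rate (2), and fix $\beta>0$.*

*(a) Suppose (11) is feasible at some order. Then $\Lambda$ is invertible, and $\kappa=U\circ\Lambda^{-1}$ is globally Lipschitz and homogeneous of degree one. The Krasovskii functional*

$$
\mathsf v=\max_\lambda\big\{2\lambda^\top\eta-W(\lambda)\big\}+\sigma^{-1}\mathcal E \tag{12}
$$

*is bounded above and below by positive multiples of $|x|^2+|\xi|^2+\int_{-r_2}^0|y(t+\tau)|^2d\tau$. There is $\alpha>0$ such that, along (1) and (6), for every $r$ and $w$,*

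$$
\dot{\mathsf v}-\mathsf s(z,w)\le-\alpha\big(\mathsf v+|w|^2\big). \tag{13}
$$

*In particular, the closed loop is dissipative. For $w=0$ it is globally exponentially stable, uniformly in $r$. The problem is solvable.*

*(b) There is a constant $C_0$, depending only on the plant, the supply rate and $\beta$, with the following property. If the problem is solvable with constants $(\varepsilon,c)$, then (11) is feasible for every $h$-net whenever*

$$
\delta_N\le\frac{\varepsilon}{C_0\,c},\qquad k\ge\Big(\frac{C_0\,\mu\,c^3}{\varepsilon^3}\Big)^{10},\qquad h\le k^{-4}. \tag{14}
$$

*Hence the problem is solvable if and only if (11) is feasible at some order.*

*Proof.* See Appendices B and C. ∎

**Corollary 1.** *Call (11) with $k=\mu^{11}$ and $h=k^{-4}$ the $N$-th LMI.*

1. *If the problem is solvable, the $N$-th LMI is feasible for all large $N$. Otherwise it is feasible for no $N$.*
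2. *If (11) is infeasible at one order satisfying (14), the problem is not solvable with constants $(\varepsilon,c)$.*
3. *Take $J_1=-\gamma I$, $\widetilde J=I$, $J_2=0$, $J_3=\gamma I$. Let $\gamma^\star$ be the infimum of the $\gamma>0$ for which the problem is solvable. Let $\gamma_N$ be the infimum of $\gamma$ subject to the $N$-th LMI, which is affine in $\gamma$. Then $\gamma_N\ge\gamma^\star$ and $\gamma_N\to\gamma^\star$.*
4. *If $B_4=0$ and (3) is achieved by causal laws that measure $r$ and $w$, then it is achieved, with other constants, by a controller (6) that measures neither.*

*Proof.* Since $\delta_N\to0$ and $\mu\to\infty$, the stated choice satisfies (14) for large $N$. All four statements then follow from Theorem 1. For the third, note that the supply rate increases with $\gamma$, so the problem is solvable for every $\gamma>\gamma^\star$. ∎

**Remark 2.** There is an $h$-net with at most $(1+\pi/h)^\mu$ points, and a form of degree $2k+2$ has at most $(2k+3)^\mu$ coefficients. The smallest choice of $k$ and largest choice of $h$ in (14) therefore give an LMI of size $\exp O\big(\mu\log(C_0\mu c/\varepsilon)\big)$. This is a worst-case guarantee, and the exponents are not optimized. Part (a) is valid at every order, so a design can start from small $k$.

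**Remark 3.** Theorem 1 does not make the search for a static gain convex. It does test a given gain exactly: apply it with $p=0$ to the plant obtained by substituting $u=Kx$ in (1).

### 3.1. A comment on the change of variables

In terms of a storage function $V$ and a feedback $\kappa$, the dissipation inequality contains the product $\nabla V(\eta)^\top\mathbf B\kappa(\eta)$. We take $\lambda=\frac12\nabla V(\eta)$ as the independent variable. Then $\eta=\frac12\nabla W(\lambda)$, where $W$ is the Legendre transform of $V$, and both $\eta$ and $u$ are linear in the unknowns. To make this precise, put

$$
\mathsf h_i(\lambda,\eta,u,w,e)=2\lambda^\top(\mathbf A_i\eta+\mathbf Bu+\mathbf Dw+\mathbf Ee)-\mathsf s(\mathbf C_i\eta+B_4u+D_2w+\mathbf E_ze,\,w),
$$

$$
\mathcal Q_i(\lambda,\eta,u,w,d)=\mathsf h_i(\lambda,\eta,u,w,\sigma\delta_Nd)+\sigma^{-1}\big(|S\eta|^2+|u|^2\big)-\beta\sigma|d|^2. \tag{15}
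$$

For $\sigma>0$, the Schur complement of the block $J_1\oplus(-\sigma I)$ in $\Theta_i$ is the matrix of the quadratic form

$$
(b,w,d)\mapsto\mathcal Q_i(b\lambda,b\eta,bu,w,d). \tag{16}
$$

### 3.2. A linear dissipative synthesis condition

For $k=0$ we have $W=\lambda^\top\mathbf X\lambda$ and $U=\mathbf Y\lambda$, and no net is needed. With $\Sigma_i=\mathbf C_i\mathbf X+B_4\mathbf Y$, consider

$$
\mathbf X\succ0,\qquad
\begin{bmatrix}
\mathbf{Sy}(\mathbf A_i\mathbf X+\mathbf B\mathbf Y)&\big[\mathbf D-\Sigma_i^\top J_2\quad\sigma\delta_N\mathbf E\quad\Sigma_i^\top\widetilde J^\top\quad[\mathbf XS^\top\ \ \mathbf Y^\top]\big]\\
*&\Phi(\sigma)
\end{bmatrix}\prec0\quad(1\le i\le N). \tag{17}
$$

The size of this LMI is polynomial in $N$ and the plant dimensions.

**Theorem 2.** *If (17) is feasible, the conclusions of Theorem 1(a) hold with $\kappa(\eta)=\mathbf Y\mathbf X^{-1}\eta$. If the bilinear conditions of Theorem 1 in Feng et al. (2019) are feasible for some decomposition of the kernels, then (17) is feasible for all sufficiently large $N$.*

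*Proof.* See Appendix D. ∎

## 4. An example

Let $n=2$, $p=1$, $m=q=0$, $A_1=-I_2$ and $B_1=0$. Let $v_1,v_2,v_3\in\mathbb R^2$ be unit vectors with sum zero. Put $M_0=0$ and $M_i=[v_iv_i^\top\ \ v_i]$. With $\vartheta=10^{-3}$, take $r_1=\vartheta$, $r_2=3\vartheta$ and

$$
\Omega(\tau)=\frac{M_i-M_{i-1}}{\vartheta},\qquad -i\vartheta\le\tau<-(i-1)\vartheta,\quad i=1,2,3. \tag{18}
$$

For $\varrho\in[r_1,r_2]$, the integral $\int_{-\varrho}^0\Omega$ is a convex combination of $M_1,M_2,M_3$. It equals $M_i$ at $\varrho=i\vartheta$.

**Proposition 2.** *No controller $\dot\xi=A_c\xi+B_cx$, $u=C_c\xi+D_cx$, of any order including zero, asymptotically stabilizes this plant for all three constant delays $\vartheta,2\vartheta,3\vartheta$. Nevertheless, (11) is feasible at some order.*

*Proof.* Let $\chi_i$ be the characteristic function of the closed loop for $r\equiv i\vartheta$. It is real on the real axis and tends to $+\infty$ as $s\to+\infty$. Moreover,

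$$
\chi_i(0)=\det\begin{bmatrix}I_2-v_i(v_i^\top+D_c)&-v_iC_c\\ -B_c&-A_c\end{bmatrix}
=\det\begin{bmatrix}-D_cv_i&-C_c\\ -B_cv_i&-A_c\end{bmatrix}.
$$

For the second equality, use an orthonormal basis of $\mathbb R^2$ starting with $v_i$ and expand along the second row. The last determinant is linear in $v_i$, so $\sum_i\chi_i(0)=0$. Hence some $\chi_i(0)\le0$, and this $\chi_i$ has a real root $s\ge0$.

Now put $s_i=v_i^\top x$ and let $u$ be the median of $s_1,s_2,s_3$. Since $\sum_i s_i=0$, we have $u=-(s_{\min}+s_{\max})$. The maps $\mathsf g_i(x)=v_i(s_i+u)$ are 2-Lipschitz and vanish at the origin. Because $|v_i-v_j|=\sqrt3$ for $i\ne j$,

$$
x^\top \mathsf g_i(x)=(s_i-s_{\min})(s_i-s_{\max})-s_{\min}s_{\max}\le\tfrac14(s_{\max}-s_{\min})^2\le\tfrac34|x|^2 .
$$

On the three intervals in (18), the integrand of (1) is a Lipschitz function of $x(t+\tau)$, with constants $2/\vartheta$, $4/\vartheta$ and $4/\vartheta$. Thus $|\dot x(t)|\le11\sup_{[t-3\vartheta,t]}|x|$ for $t\ge3\vartheta$.

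For $t\ge6\vartheta$, replacing $x(t+\tau)$ by $x(t)$ in the integral changes it by at most

$$
\big(2\cdot\tfrac12+4\cdot\tfrac32+4\cdot\tfrac52\big)\vartheta\cdot11\sup_{[t-6\vartheta,t]}|x|=0.187\sup_{[t-6\vartheta,t]}|x| .
$$

After this replacement the integral is a convex combination of the $\mathsf g_i(x(t))$. Therefore

$$
\tfrac d{dt}|x|^2\le-0.5\,|x|^2+0.374\sup_{[t-6\vartheta,t]}|x|^2 .
$$

Since $0.374<0.5$, Halanay's inequality (Halanay, 1966) gives exponential decay, uniformly in $r$. Gronwall's inequality bounds $x$ on $[0,6\vartheta]$ in terms of the initial data. So (3) holds, and Theorem 1(b) applies. ∎

For this plant the conditions of Feng *et al.* (2019) are infeasible for every decomposition of the kernels. The LMI (17) also fails, so an exact condition needs the levels $k\ge1$.

## 5. Conclusion

Strictly dissipative stabilization under an unknown measurable distributed delay is equivalent to the feasibility of a finite LMI, whose order is bounded in terms of the margin. Finite-dimensional Lipschitz controllers that measure only the state solve every problem that the policies of Definition 1 solve. The results are theoretical, and we report no numerical solution of (11). Reducing its size is the main practical question left open.

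## Appendix A. Three lemmas

**Lemma 1.** *Let $\dot\xi=F\xi+Gy$. The functional (8) is bounded above and below by positive multiples of $|\xi|^2+\int_{-r_2}^0|y(t+\tau)|^2d\tau$. It satisfies $\dot{\mathcal E}\le|y|^2-\beta\mathcal E$. If $r(t)\in[\varrho_{i-1},\varrho_i]$, the error in (7) satisfies $|e|^2\le\delta_N^2\mathcal E$.*

*Proof.* The bounds follow from $\Gamma\succ0$, since $\zeta-\xi$ is a bounded linear function of the history.

Define $\psi=y_t$ on $[-r_2,0]$ and $\psi(\tau)=e^{-\beta\tau}f(\tau)^\top\Gamma^{-1}\zeta$ for $\tau<-r_2$. Then $\Pi\psi=\xi$ and $\|\psi\|^2=\mathcal E$. Hence $e=(\mathcal L_{r(t)}-H_i\Pi)\psi$, and Proposition 1 gives the error bound.

Write $f_-=f(-r_2)$. Differentiation gives $\dot\zeta=F\zeta+f_-y(t-r_2)$. Integrating the derivative of $e^{-\beta\tau}ff^\top$ over $(-\infty,-r_2]$ gives
$$F\Gamma+\Gamma F^\top+\beta\Gamma=-e^{\beta r_2}f_-f_-^\top .$$
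With $a=f_-^\top\Gamma^{-1}\zeta$, it follows that

$$
\tfrac d{dt}\zeta^\top\Gamma^{-1}\zeta+\beta\zeta^\top\Gamma^{-1}\zeta=-e^{\beta r_2}|a|^2+2a^\top y(t-r_2)\le e^{-\beta r_2}|y(t-r_2)|^2 .
$$

The integral $\mathcal I$ in $\mathcal E$ satisfies $\dot{\mathcal I}+\beta\mathcal I=|y(t)|^2-e^{-\beta r_2}|y(t-r_2)|^2$. Adding the two relations proves the claim. ∎

We use Bernstein's inequality $\|g'\|_\infty\le l\|g\|_\infty$ for trigonometric polynomials of degree at most $l$. The next lemma is the standard norming-set argument; compare Jetter *et al.* (1999).

**Lemma 2.** *Let $\mathcal M$ be a symmetric polynomial matrix of degree at most $l\ge1$, and let $lh<1$. If $\alpha_1I\preceq\mathcal M\preceq\alpha_2I$ on an $h$-net and $\alpha_1>lh\alpha_2$, then $\mathcal M\succ0$ on $\mathcal S$.*

*Proof.* From $\alpha_2\ge\alpha_1>lh\alpha_2$ we get $\alpha_1>0$, and hence $2\alpha_1>lh(\alpha_1+\alpha_2)$. For a unit vector $v$, put $g=v^\top\mathcal Mv-(\alpha_1+\alpha_2)/2$. Bernstein's inequality along great circles gives $\|g\|_\infty\le(\alpha_2-\alpha_1)/2+lh\|g\|_\infty$. Therefore

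$$
\|g\|_\infty\le\frac{\alpha_2-\alpha_1}{2(1-lh)}<\frac{\alpha_1+\alpha_2}2 ,
$$

which gives $v^\top\mathcal Mv>0$. ∎

Averaging over rotations is a classical way to approximate convex bodies (Schneider, 2014, Section 3.4). We need a quantitative version.

**Lemma 3.** *Let $\mu\ge2$, $\Xi\ge\max\{\mu,100\}$ and $k\ge\Xi^{10}$. Let $R\in SO(\mu)$ be random, with density $\mathsf p(R)$ proportional to $(\mu+\operatorname{tr}R)^{2k}$ with respect to Haar measure.*

1. *For every bounded Borel function $g$ on $\mathcal S$, the function $\bar g(\lambda)=\mathbb E\,g(R\lambda)$ agrees on $\mathcal S$ with a polynomial of degree at most $2k$.*
2. *$\mathbb E\|R-I\|\le4\Xi^{-3}$.*

*Proof.* 1. Fix $\lambda_0\in\mathcal S$. For $O\in SO(\mu)$,
$$\bar g(O\lambda_0)=\int g(R\lambda_0)\,\mathsf p(RO^\top)\,dR$$
is a polynomial of degree at most $2k$ in $O$. So $\bar g$ is continuous, and on every great circle it is a trigonometric polynomial of degree at most $2k$.

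The functions with these properties form a closed, rotation-invariant subspace of $C(\mathcal S)$. Suppose $\bar g$ had a nonzero spherical harmonic component of degree $l>2k$. By irreducibility, the subspace would contain every harmonic of degree $l$. This includes $\operatorname{Re}(\lambda_1+\mathrm i\lambda_2)^l$, which restricts to $\cos lt$ on a great circle. This is a contradiction.

2. Put $\theta=\Xi^{-3}$. The density is proportional to $\big(1-\|R-I\|_F^2/(4\mu)\big)^{2k}$. By volume comparison in $\mathbb R^{\mu^2}$, a maximal $\theta$-separated subset of $SO(\mu)$ has at most $(1+2\sqrt\mu/\theta)^{\mu^2}$ elements. The Haar measure of $\{\|R-I\|_F\le\theta\}$ is thus at least the reciprocal of this number. Consequently,

$$
\mathbb P\big(\|R-I\|_F>2\theta\big)\le\Big(\frac{1-\theta^2/\mu}{1-\theta^2/(4\mu)}\Big)^{2k}\Big(1+\frac{2\sqrt\mu}\theta\Big)^{\mu^2}
\le\exp\Big(-\tfrac32\Xi^3+4\Xi^2\log\Xi\Big)\le\theta .
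$$

Since $\|R-I\|\le2$ always, $\mathbb E\|R-I\|\le2\theta+2\theta$. ∎

## Appendix B. Proof of Theorem 1(a)

On $\mathcal S$, the matrices in (11) agree with polynomial matrices of degree at most $2k+4$. By Lemma 2 and compactness, there is $\alpha_0>0$ such that

$$
\nabla^2W(\lambda)\succeq\alpha_0I,\qquad\Theta_i\big(\lambda,\Lambda(\lambda),U(\lambda),\sigma\big)\preceq-\alpha_0I\qquad(\lambda\in\mathcal S,\ 1\le i\le N). \tag{B.1}
$$

The rest of the proof uses only (B.1). Note that (B.1) implies $\beta\sigma\ge\alpha_0$.

The Hessian of $W$ and the Jacobian of $U$ are homogeneous of degree zero. Hence $U$ is Lipschitz, and $\Lambda$ is Lipschitz and strongly monotone. So $\Lambda$ has a Lipschitz inverse, and $\kappa$ is Lipschitz and homogeneous.

The first term of (12), which we call $V(\eta)$, is continuously differentiable, with $\nabla V=2\Lambda^{-1}$. It lies between positive multiples of $|\eta|^2$. Lemma 1 then gives the bounds on $\mathsf v$.

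Taking Schur complements in (B.1), and using (16) and homogeneity, we obtain

$$
\mathcal Q_i\big(\lambda,\Lambda(\lambda),U(\lambda),w,d\big)\le-\alpha_0\big(|\lambda|^2+|w|^2+|d|^2\big)\qquad\text{for all }\lambda,w,d .
$$

At a given time, put $\lambda=\Lambda^{-1}(\eta)$ and choose $i$ with $r(t)\in[\varrho_{i-1},\varrho_i]$. By Lemma 1 we can write $e=\sigma\delta_Nd$ with $|d|^2\le\mathcal E/\sigma^2$. Then (7) and Lemma 1 give

$$
\begin{aligned}
\dot{\mathsf v}-\mathsf s&\le\mathcal Q_i+\beta\sigma|d|^2-\frac\beta\sigma\mathcal E\\
&\le-\alpha_0\big(|\lambda|^2+|w|^2\big)+(\beta\sigma-\alpha_0)|d|^2-\frac\beta\sigma\mathcal E
\le-\alpha_0\Big(|\lambda|^2+|w|^2+\frac{\mathcal E}{\sigma^2}\Big).
\end{aligned}
$$

This proves (13). Since $\mathsf s(z,0)\le0$, the functional $\mathsf v$ decays exponentially when $w=0$.

Finally, start the controller at $\xi(0)=0$. By uniqueness of solutions, the map $(r,w)\mapsto u$ is nonanticipative. The input $u=\kappa(\eta)$ is locally absolutely continuous, and $u(0)=\kappa(x_0,0)$ does not depend on $(r,w)$. Both $|y|^2$ and $|\dot u|^2$ are bounded by a multiple of $\mathsf v+|w|^2$. Integrating (13) gives (3). ∎

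## Appendix C. Proof of Theorem 1(b)

Throughout, $C\ge1$ denotes constants that depend only on the plant, the supply rate and $\beta$. In particular, they do not depend on $N$, $\varepsilon$, $\varepsilon'$ or $c$. We have

$$
\|\mathbf A_i\|\le C\mu,\qquad\|\mathbf B\|\le C\sqrt\mu,\qquad\|\mathbf C_i\|\le C .
$$

**Step 1: a convex storage functional.** Let $\mathcal X=\mathbb R^n\times\mathcal Y$. Given $X=(x_0,\psi)\in\mathcal X$, start (1) from $x_0$ with $y=\psi$ at negative times, and write $X(t)=(x(t),y_t)$. From (5) and the estimate $\frac d{dt}|x|^2\le C(|y|^2+\|y_t\|^2+|w|^2)$ we obtain

$$
\|X(T)\|^2+\int_0^T\big(\|X(t)\|^2+|u|^2+|w|^2\big)dt\le C\Big(\|X\|^2+\int_0^T\big(|y|^2+|w|^2\big)dt\Big).
$$

Put $\varepsilon_1=\varepsilon/C$ with this constant, and define

$$
\mathsf L=-\mathsf s(z,w)+\varepsilon_1\big(\|X(t)\|^2+|u|^2+|w|^2\big)+\varepsilon'|\dot\omega|^2,
$$

$$
\mathcal J(X,\pi)=\sup_{r,\,w,\,T\ge0}\Big\{\varepsilon_1\|X(T)\|^2+\int_0^T\mathsf L\,dt\Big\},\qquad
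\mathcal V(X)=\inf_\pi\mathcal J(X,\pi),
$$

where $\pi$ ranges over policies. The choice $T=0$ and inequality (3) give

$$
\varepsilon_1\|X\|^2\le\mathcal V(X)\le c_1\|X\|^2,\qquad c_1=Cc. \tag{C.1}
$$

Policies form a vector space. For fixed $(r,w)$, the trajectory is affine in $(X,\pi)$, and $-\mathsf s$ is convex in $z$. So $\mathcal J$ is jointly convex, and $\mathcal V$ is convex. Replacing $\pi(r,w)$ by $b\,\pi(r,w/b)$ shows that $\mathcal V(bX)=b^2\mathcal V(X)$ for real $b\ne0$. Being convex and locally bounded, $\mathcal V$ is continuous and weakly lower semicontinuous.

Fix a policy $\pi$ and the signals $(r,w)$ on $[0,t]$. The continuation of $\pi$ after time $t$ is again a policy, because the continuous signal $\omega$ is determined at time $t$ by the past. Therefore

$$
\int_0^t\mathsf L\,dt'+\mathcal V(X(t))\le\mathcal J(X,\pi). \tag{C.2}
$$

**Step 2: the Legendre transform.** Let $\mathbf\Pi(x_0,\psi)=\mathrm{Col}(x_0,\Pi\psi)$ and

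$$
W_\star(\lambda)=\max_{X\in\mathcal X}\big\{2\lambda^\top\mathbf\Pi X-\mathcal V(X)\big\}.
$$

The maximum is attained, by (C.1) and weak lower semicontinuity. The function $W_\star$ is convex, even and homogeneous of degree two. Since $\mathbf\Pi\mathbf\Pi^*=I$, we have $1/c_1\le W_\star\le1/\varepsilon_1$ on $\mathcal S$.

Fix $\lambda\in\mathcal S$ and a maximizer $X=(x_0,\psi)$, and put $\eta=\mathbf\Pi X$. Then $2\eta\in\partial W_\star(\lambda)$. Optimality along the ray through $X$ gives $\mathcal V(X)=\lambda^\top\eta=W_\star(\lambda)$. Hence

$$
1/c_1\le\|X\|\le1/\varepsilon_1 . \tag{C.3}
$$

Maximality also gives

$$
\mathcal V(X')-\mathcal V(X)\ge2\lambda^\top(\mathbf\Pi X'-\eta)\qquad\text{for all }X'\in\mathcal X. \tag{C.4}
$$

**Step 3: one input value for all delays and disturbances.** Put $e_i=(\mathcal L_{\varrho_i}-H_i\Pi)\psi$, so that $|e_i|\le\delta_N\|X\|$. We claim that there is $u_\star\in\mathbb R^p$ such that

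$$
\mathsf h_i(\lambda,\eta,u_\star,w,e_i)+\varepsilon_1\big(\|X\|^2+|u_\star|^2+|w|^2\big)\le0\qquad\text{for all }i\text{ and all }w\in\mathbb R^q. \tag{C.5}
$$

Choose $t_j\downarrow0$ with $t_j\le1$, and policies $\pi_j$ with $\mathcal J(X,\pi_j)\le\mathcal V(X)+t_j^2$. Apply $\pi_j$ to $r\equiv\varrho_i$ and a constant $w$, and mark the resulting signals by $j$. By (5), $\eta_j(t)=\mathbf\Pi X_j(t)$ obeys (7). Combining (C.2) and (C.4) gives

$$
\int_0^{t_j}\big(\mathsf L_j+2\lambda^\top\dot\eta_j\big)\,dt\le t_j^2 . \tag{C.6}
$$

In the rest of this step, bounds are uniform in $j$ but may depend on everything else. We have $|z|\le C(\|X(t)\|+|u|+|w|)$, and the part of $-\mathsf s$ quadratic in $z$ is nonnegative. Young's inequality therefore gives

$$
\mathsf L\ge\tfrac{\varepsilon_1}2\big(\|X(t)\|^2+|u|^2\big)+\varepsilon'|\dot\omega|^2-\mathrm{const}\cdot|w|^2. \tag{C.7}
$$

Since $\int_0^1\mathsf L_j\,dt\le\mathcal V(X)+1$, the signals $X_j$, $u_j$, $\dot\omega_j$ and $\dot\eta_j$ are bounded in $L^2(0,1)$. This has two consequences.

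First, $\omega_j$ is bounded in $H^1(0,1)$, so $\omega_j(0)$ is bounded. These initial values do not depend on $(i,w)$. We may thus pass to one subsequence, valid for all $(i,w)$, along which $\omega_j(0)\to\omega_\star\in\operatorname{Im}B_4$. By the Cauchy–Schwarz inequality, $\sup_{[0,t_j]}|\omega_j-\omega_\star|\to0$.

Second, $\sup_{[0,t_j]}|\eta_j-\eta|=O(\sqrt{t_j})$. Then (C.6) and (C.7) give $\int_0^{t_j}|u_j|^2dt\to0$. The history at time $t$ is the shift of $\psi$ plus a new part of squared norm at most $\int_0^t|y_j|^2$. Strong continuity of the shift on $\mathcal Y$ yields $\sup_{t\le t_j}\|X_j(t)-X\|\to0$.

Now split $u_j=B_4^+\omega_j+u_j^\perp$ orthogonally, where $B_4^+$ is the pseudoinverse and $u_j^\perp\in\ker B_4$. Apart from its effect through the state, $u_j^\perp$ enters the integrand of (C.6) only in
$$2\lambda^\top\mathbf Bu_j^\perp+\varepsilon_1|u_j^\perp|^2 .$$
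On $\ker B_4$ this expression is minimized by $u_\star^\perp=-\varepsilon_1^{-1}(I-B_4^+B_4)\mathbf B^\top\lambda$.

In (C.6), replace this expression by its minimum and discard $\varepsilon'|\dot\omega_j|^2$. All remaining terms converge uniformly on $[0,t_j]$. Dividing by $t_j$ and passing to the limit proves (C.5), with $u_\star=B_4^+\omega_\star+u_\star^\perp$. This vector does not depend on $(i,w)$.

**Step 4: the matrix inequality.** Put $\sigma=2/\varepsilon_1$. Suppose $\delta_N\le\theta\varepsilon_1/c_1$, where $\theta\le1$ will be fixed below. Write $\rho^2=\|X\|^2+|u_\star|^2+|w|^2$.

The first argument of $\mathsf s$ in (C.5) has norm at most $C\rho$, and $|\lambda|=1\le c_1\rho$ by (C.3). So replacing $e_i$ by $e_i+e'$ increases $\mathsf h_i$ by at most $C|e'|(c_1\rho+|e'|)$. For $e'=\sigma\delta_Nd-e_i$ we have

$$
|e'|\le\frac{\theta\varepsilon_1}{c_1}\Big(\rho+\frac{2|d|}{\varepsilon_1}\Big).
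$$

Since $\sigma^{-1}(|S\eta|^2+|u_\star|^2)\le\varepsilon_1\rho^2/2$, equations (15) and (C.5) give

$$
\mathcal Q_i(\lambda,\eta,u_\star,w,d)\le-\frac{\varepsilon_1}2\rho^2-\frac{2\beta}{\varepsilon_1}|d|^2+C\theta\Big(\varepsilon_1\rho^2+\frac{|d|^2}{\varepsilon_1}\Big).
$$

Fix $\theta$ with $C\theta\le\min\{1/4,\beta\}$. The required bound on $\delta_N$ then follows from the first condition in (14), for $C_0$ large. Using (C.3), we get

$$
\mathcal Q_i(\lambda,\eta,u_\star,w,d)\le-\min\Big\{\frac{\varepsilon_1}{4c_1^2},\,\beta\Big\}\big(1+|w|^2+|d|^2\big). \tag{C.8}
$$

By homogeneity and continuity, the form (16) is negative definite with the same margin. Hence $\Theta_i(\lambda,\eta,u_\star,\sigma)\prec0$ for every $i$.

We now quantify this. By (C.3), $|\eta|\le C/\varepsilon$. Setting $w=d=0$ in (C.8) gives $|u_\star|^2/\sigma\le C\mu|\eta|+C\sqrt\mu\,|u_\star|$. Thus

$$
|\eta|\le C/\varepsilon,\qquad|u_\star|\le C\sqrt\mu/\varepsilon. \tag{C.9}
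$$

It follows that $\|\Theta_i\|\le C\mu/\varepsilon$. The block triangular congruence that separates $J_1\oplus(-\sigma I)$ from its Schur complement has an inverse of norm at most $C\sqrt\mu/\varepsilon$. So (C.8) yields $\Theta_i\preceq-\varepsilon^3(Cc^2\mu)^{-1}I$.

Put $\Xi=C_0\mu c^3/\varepsilon^3$. For $C_0$ large we have $\Xi\ge\max\{\mu,100\}$, $W_\star\le\Xi$ on $\mathcal S$, and

$$
\Xi^{-1}I\preceq-\Theta_i(\lambda,\eta,u_\star,\sigma)\preceq\Xi I. \tag{C.10}
$$

Moreover, inspection of (9) shows that, under (C.9),

$$
\big\|\Theta_i\big(R^\top\lambda,R^\top(\eta+t\lambda),u_\star,\sigma\big)-\Theta_i(\lambda,\eta,u_\star,\sigma)\big\|\le\Xi\big(\|R-I\|+t\big) \tag{C.11}
$$

for all $R\in SO(\mu)$ and $t\in[0,1]$.

**Step 5: polynomial solutions.** Let $\mathcal G$ be the set of triples $(\lambda,\eta,u_\star)$ with $\lambda\in\mathcal S$ and $2\eta\in\partial W_\star(\lambda)$ that satisfy (C.9), and (C.10) for all $i$. This set is compact, and by Steps 2–4 it projects onto $\mathcal S$.

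Also $\mathcal G=-\mathcal G$, because changing the sign of a triple conjugates $\Theta_i$ by $(-1)\oplus I$. On a Borel half of the sphere, choose the lexicographically smallest point of each fiber. Extending by symmetry gives odd Borel maps $\Lambda_\star,U_\star$ with $(\lambda,\Lambda_\star(\lambda),U_\star(\lambda))\in\mathcal G$.

Let $k\ge\Xi^{10}$, and let $R$ be as in Lemma 3. Define

$$
W(\lambda)=\mathbb E\,W_\star(R\lambda)+\Xi^{-3}|\lambda|^2\quad(\lambda\in\mathbb R^\mu),\qquad
U(\lambda)=\mathbb E\,U_\star(R\lambda)\quad(\lambda\in\mathcal S),
$$

and extend $U$ homogeneously. On $\mathcal S$, these are an even and an odd polynomial of degree at most $2k$. Multiplying their homogeneous parts by powers of $|\lambda|^2$ brings them to the form (10).

Since $W_\star$ is convex, $\nabla^2W\succeq2\Xi^{-3}I$. An average of subgradients is a subgradient of the average, and $W$ is differentiable. Hence

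$$
\Lambda(\lambda)=\mathbb E\,R^\top\Lambda_\star(R\lambda)+\Xi^{-3}\lambda\qquad(\lambda\in\mathcal S).
$$

Because $\Theta_i$ is affine in $(\eta,u)$,

$$
\Theta_i\big(\lambda,\Lambda(\lambda),U(\lambda),\sigma\big)=\mathbb E\,\Theta_i\big(\lambda,\ R^\top\Lambda_\star(R\lambda)+\Xi^{-3}\lambda,\ U_\star(R\lambda),\ \sigma\big).
$$

Apply (C.11) at the point $R\lambda$. By Lemma 3, the right side differs from $\mathbb E\,\Theta_i(R\lambda,\Lambda_\star(R\lambda),U_\star(R\lambda),\sigma)$ by at most $5\Xi^{-2}$ in norm. With (C.10), this gives

$$
(2\Xi)^{-1}I\preceq-\Theta_i\big(\lambda,\Lambda(\lambda),U(\lambda),\sigma\big)\preceq2\Xi I\qquad(\lambda\in\mathcal S).
$$

It remains to bound the Hessian from above. On $\mathcal S$, its trace is $2\mu W$ plus the sum of $\mu-1$ second derivatives of $W$ along great circles. Since $0\le W\le2\Xi$ there, Bernstein's inequality gives

$$
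\|\nabla^2W\|\le\operatorname{tr}\nabla^2W\le\big(2\mu+4k^2(\mu-1)\big)\,2\Xi\le8k^2\Xi^2 .
$$

So the matrix inequalities in (11) hold on all of $\mathcal S$, with $\alpha_1=2\Xi^{-3}$ and $\alpha_2=8k^2\Xi^2$. For $h\le k^{-4}$,
$$(2k+4)h\alpha_2\le24\,\Xi^2/k<\alpha_1 .$$
This proves (11). ∎

## Appendix D. Proof of Theorem 2

The quadratic form of the block matrix in (17) at $(b\lambda,v)$ equals that of $\Theta_i(\lambda,\mathbf X\lambda,\mathbf Y\lambda,\sigma)$ at $(b,v)$. So (17) is equivalent to (B.1) with $k=0$, and Appendix B proves the first statement.

For the second statement, we use the following result of Feng *et al.* (2019, equations (C.1), (C.10) and (C.14)). If their conditions (33)–(35) are feasible, there are a gain $K$, a number $\alpha>0$, and a bounded nonnegative quadratic form $\mathsf v_0$ on $\mathbb R^n\times L^2([-r_2,0];\mathbb R^n)$ such that

$$
\tfrac d{dt}\mathsf v_0(x(t),x_t)-\mathsf s(z,w)\le-\alpha\big(|x|^2+|w|^2\big). \tag{D.1}
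$$

This holds for continuous initial functions, with $u=Kx$ on $[-r_2,\infty)$. By density, the integrated inequality extends to initial states in $\mathbb R^n\times L^2$.

For $X=(x_0,\psi)\in\mathcal X$, write $\psi=\mathrm{Col}(\psi^x,\psi^u)$ and $\widetilde\psi=\psi^u-K\psi^x$. Define

$$
\mathcal V(X)=\mathsf v_0\big(x_0,\psi^x|_{[-r_2,0]}\big)+a_1\|X\|^2+a_2\|\widetilde\psi\|^2,\qquad a_1,a_2>0 .
$$

Apply $u=Kx$ for $t\ge0$, with constant $r$ and $w$. Let $D^+$ denote the upper right derivative at $t=0$. In this appendix, constants may also depend on $K$ and $\mathsf v_0$.

Compare this solution with the solution $\widehat x$ whose input history is $K\psi^x$. At $t=0$, the values of $\mathrm{Col}(\dot x,z)$ differ by at most $C\|\widetilde\psi\|$. Hence $|x(t)-\widehat x(t)|\le Ct\|\widetilde\psi\|+o(t)$, and the state histories differ by $o(t)$ in $L^2$. From (D.1) we obtain

$$
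D^+\mathsf v_0-\mathsf s\le-\alpha\big(|x_0|^2+|w|^2\big)+C\|\widetilde\psi\|\big(\|X\|+|w|\big).
$$

Equations (1) and (5) also give

$$
D^+\|X\|^2\le C\big(|x_0|^2+|w|^2\big)-\tfrac\beta2\|\psi\|^2,\qquad D^+\|\widetilde\psi\|^2=-\beta\|\widetilde\psi\|^2 .
$$

Choose $a_1$ small and then $a_2$ large. There are then $\varepsilon_1\le1\le c_1$ such that $\varepsilon_1\|X\|^2\le\mathcal V(X)\le c_1\|X\|^2$ and

$$
D^+\mathcal V-\mathsf s\le-\varepsilon_1\big(\|X\|^2+|Kx_0|^2+|w|^2\big). \tag{D.2}
$$

Step 2 of Appendix C applies to this $\mathcal V$. Write $\mathcal V(X)=\langle X,\mathcal PX\rangle$, with $\mathcal P$ self-adjoint and coercive. The maximizer is $X=\mathcal P^{-1}\mathbf\Pi^*\lambda$. Therefore $\eta=\mathbf X\lambda$, where $\mathbf X=\mathbf\Pi\mathcal P^{-1}\mathbf\Pi^*\succ0$.

Combining (C.4) with (D.2) gives (C.5), with $u_\star=Kx_0=\mathbf Y\lambda$ and $\mathbf Y=KS\mathbf X$. Once $\delta_N\le\theta\varepsilon_1/c_1$, the argument leading to (C.8) shows that $\Theta_i(\lambda,\mathbf X\lambda,\mathbf Y\lambda,2/\varepsilon_1)\prec0$ for all $\lambda\in\mathcal S$ and all $i$. This is (17). ∎
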